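# Extremal eigenvalue formulations and optimality conditions for nonconvex QCQP with two constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A strictly feasible nonconvex QCQP with one constraint has a global optimality condition consisting of a single system of equations and inequalities. In the definite case it is solved by one extremal eigenpair of a pencil of size $2n+1$. We determine what becomes of these facts when a quadratic is minimized over the intersection of two ellipsoids in $\mathbb R^n$, the CDT problem. We work with generic data and exact arithmetic. The solution is still a rational function of the data and of the rightmost eigenvalue of one pencil with entries rational in the data. However, the smallest such pencil has size $2^{\Theta(n^2)}$, although there are only $O(n^2)$ KKT points. Likewise, a necessary and sufficient optimality condition, written as a list of alternative polynomial systems in the data, the point and the multipliers, needs $2^{\Theta(n^2)}$ systems. The lower bounds allow arbitrary degrees. They extend to adaptive algorithms built from arithmetic, sign tests and extremal eigenvalues of matrices of polynomial size, which need $\Omega(n^2/\log n)$ tests and eigenvalue computations in total.

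**Keywords** QCQP · CDT problem · Rightmost eigenvalue · Global optimality conditions · Basic semialgebraic sets

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46 · 65F15 · 14P10

## 1 Introduction

The Celis–Dennis–Tapia (CDT) problem [9] is the quadratically constrained quadratic program (QCQP)

$$
\begin{aligned}
&\underset{x\in\mathbb R^n}{\text{minimize}}&& f(x):=x^\top Ax+2a^\top x,\\
&\text{subject to}&& g_1(x):=x^\top x-1\le0,\qquad g_2(x):=x^\top Bx+2b^\top x+\beta\le0,
\end{aligned}\tag{1}
$$

where $A$ is symmetric and possibly indefinite. We assume $B\succ0$ and $\beta<0$, so the feasible region is convex and the origin is an interior point.

With only one constraint the problem is well understood. Under Slater's condition, Moré [12] shows that a KKT point is globally optimal exactly when the Hessian of the Lagrangian is positive semidefinite. Adachi and Nakatsukasa [2], building on [1,11], turn this into an algorithm without outer iterations. Given a shift at which the Hessian is definite, a generic instance is solved by a few sign tests and one extremal eigenpair of a pencil of size $2n+1$. A crucial point is that the required eigenvalue is extremal among all eigenvalues, including the nonreal ones [2, Thm. 5]. The rest of the spectrum can therefore be ignored.

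Much work has gone into extending these results to (1). Yuan [17] found that the Hessian of the Lagrangian can have a negative eigenvalue at a global solution. Ai and Zhang [3] characterize the instances without a duality gap, and Bomze and Overton [7] use copositivity to narrow the gap between necessary and sufficient optimality conditions. Polynomial-time algorithms for a prescribed accuracy are known [6,10]. The closest work to ours is that of Sakaue, Nakatsukasa, Takeda and Iwata [15], who obtain the KKT points from eigenvalue problems of size $O(n^2)$. Their method examines the whole spectrum and takes $O(n^6)$ operations.

Two questions remain. Does (1) have a global optimality condition of the same kind as Moré's? Is there a better pencil, for which one extremal eigenvalue suffices?

The main contribution of this paper is to answer both questions for generic data, with bounds that are sharp up to the constant in the exponent.

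- An optimality condition given by alternative systems of polynomial equations and inequalities in the data, the point and the multipliers needs $2^{\Theta(n^2)}$ systems. Each system may contain any number of inequalities of any degree.
- There is a pencil, rational in the data, whose rightmost eigenvalue is real and determines the global solution by a rational formula. The least possible size of such a pencil is $2^{\Theta(n^2)}$.

The lower bound also covers algorithms that choose several eigenvalue problems adaptively. Theorem 1 gives the precise statements. These are results on exact formulations. They give no exponential bound on running time, and they do not concern approximation to a prescribed accuracy.

The standard algebraic measure of an optimization problem is its algebraic degree [13]. For (1) this is $O(n^2)$, so it cannot explain our bounds. The obstruction lies in selecting the right KKT point. We construct instances with $\Omega(n^2)$ degenerate global solutions that can be perturbed independently. We then use an idea from Bröcker's theory of fans [4,8]: on a suitable family of infinitesimal perturbations, a system of inequalities defines an affine space over $\mathbb F_2$. We prove the version needed here, which allows auxiliary algebraic variables such as eigenvalues. Counting tests while leaving arithmetic free goes back to Rabin [14] and Smale [16].

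Section 2 defines the formulations and states the main theorem. Section 3 constructs the difficult instances. We prove the lower bounds in Sect. 4 and the upper bounds in Sect. 5.

*Notation.* We write $p=(A,a,B,b,\beta)$ for the data, which range over an open set $\mathcal P\subset\mathbb R^d$. A statement holds for *generic* $p$ if it holds for all $p\in\mathcal P$ outside the zero set of some nonzero polynomial. The Euclidean norm and inner product are $|\cdot|$ and $w\cdot v$. We use standard facts on semialgebraic sets from [5].

## 2 Preliminaries: optimality conditions and eigenvalue formulations

### 2.1 KKT points

By Slater's condition, every global solution of (1) satisfies the KKT equations

$$
(A+\lambda_1I+\lambda_2B)x=-(a+\lambda_2b),\qquad \lambda_1g_1(x)=\lambda_2g_2(x)=0.\tag{2}
$$

The following count is well known; see [13].

**Lemma 1** *For generic $p$, the equations (2) have at most $D:=2n^2+2n+1$ complex solutions.*

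*Proof* Impose $s$ of the constraints as equations and set the other multipliers to zero. We can solve (2) for $a$, and $g_2=0$ for $\beta$. Hence the solutions $(p,x,\lambda)$ form a variety of dimension $d$, whose generic fiber over $p$ is finite. The bihomogeneous Bézout bound for this fiber is $2^s\binom ns$. Summing over the four active sets gives $D$. □

### 2.2 Descriptions of the solution

A *system* is a finite conjunction of real polynomial equations and inequalities, weak or strict. This includes semidefiniteness of a polynomial matrix, which is expressed by the signs of the coefficients of its characteristic polynomial.

**Definition 1** A *description* of the solution of (1) is a finite list of systems $\Sigma_i(p,x,z)$, with auxiliary variables $z$, together with integers $d_i$, such that for generic $p$:

1. the equations of $\Sigma_i$ have at most $d_i$ complex solutions $(x,z)$;
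2. at least one $\Sigma_i$ has a real solution;
3. in every real solution of any $\Sigma_i$, the point $x$ is a global solution of (1).

Its *size* is $\sum_i d_i$.

An *optimality condition with $C$ cases* is a list of $C$ systems in $(p,x,\lambda_1,\lambda_2)$, each containing (2), with the following property. For generic $p$, a point $x$ is globally optimal if and only if it satisfies one of the systems with some real multipliers. By Lemma 1, this is a description of size $CD$. For one constraint, Moré's condition has a single case.

### 2.3 Eigenvalue formulations and algorithms

**Definition 2** An *eigenvalue formulation of size $N$* consists of a regular $N\times N$ pencil $M_0(p)+\lambda M_1(p)$ with entries in $\mathbb R(p)$, and a vector $R(p,\lambda)$ of quotients of polynomials. For generic $p$, the pencil must have a real rightmost finite eigenvalue $\lambda_*$, and $R(p,\lambda_*)$ must be defined and be a global solution of (1).

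More generally, an *eigenvalue algorithm* in dimension $n$ is a finite computation tree with real constants and three kinds of steps:

- arithmetic operations, at no cost;
- sign tests, at cost $1$;
- eigenvalue calls on real $N\times N$ matrices of previously computed numbers, at cost $\log_2N$.

A call returns the real and imaginary parts of a rightmost eigenvalue or, if requested, an eigenvalue of largest modulus. For generic $p$ the output must be a global solution, however ties are resolved. The *cost* of the algorithm is the largest total cost of such a run.

The model covers the usual variants. Leftmost eigenvalues and eigenvalues nearest to a real shift reduce to the calls above. For a pencil, $O(\log N)$ tests on sums of squares find the degree of its determinant, and one then uses a companion matrix. In the same way, $O(\log N)$ tests find an eigenvector for a simple eigenvalue among the columns of the adjugate. Thus, given its shift, the algorithm of [2] has cost $O(\log n)$ on generic instances.

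**Lemma 2** *An eigenvalue formulation of size $N$ gives a description of size at most $N$. An eigenvalue algorithm of cost $W$ gives a description of size at most $4^W$.*

*Proof* We use a classical criterion of Routh. The roots $z_i$ of a real monic polynomial all have real part at most $\alpha$ if and only if all coefficients of

$$\prod_{i,j}(s+2\alpha-z_i-z_j)\tag{3}$$

are nonnegative. Indeed, a real monic polynomial with roots in the closed left half-plane has nonnegative coefficients. Conversely, if $\operatorname{Re}z_i>\alpha$, then (3) has a positive root.

The coefficients of (3) are polynomials in $\alpha$ and the original coefficients. Being rightmost is therefore expressed by one system. So is having largest modulus, because $\max_i|z_i|^2=\max_{i,j}\operatorname{Re}(z_iz_j)$.

For a formulation, take the characteristic equation, these inequalities, and $x=R(p,\lambda)$. Express each division by $y$ through a new variable $y'$ with $yy'=1$. The equations have at most $N$ complex solutions.

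For an algorithm, take one system for each leaf reached on a generic input, with a variable for each intermediate quantity. A call with characteristic polynomial $P$ contributes $P(\alpha+\mathrm i\alpha')=P(\alpha-\mathrm i\alpha')=0$. These are equivalent to two real polynomial equations, with at most $N^2$ complex solutions $(\alpha,\alpha')$. The equations of a leaf with $t$ tests therefore have at most $4^{W-t}$ complex solutions. Since tests have three outcomes, $\sum_{\text{leaves}}3^{-t}\le1$, and the bound follows. □

### 2.4 The main theorem

For $n\ge57$, put

$$\nu=\left\lfloor\frac{n-9}{16}\right\rfloor,\qquad m=\left\lfloor\frac{\nu(\nu+1)}5\right\rfloor-1.$$

Both $m$ and $D$ are $\Theta(n^2)$.

**Theorem 1** *The following hold for problem (1) with $n\ge57$.*

1. *Every description has size at least $(3/2)^m$.*
2. *The least number $C$ of cases in an optimality condition satisfies $(3/2)^m/D\le C\le3^{18D}$.*
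3. *The least size $N$ of an eigenvalue formulation satisfies $(3/2)^m\le N\le2^{44D}$.*
4. *The least cost $W$ of an eigenvalue algorithm satisfies $\frac m2\log_2\frac32\le W\le44D$.*

In particular, an algorithm whose matrices have size $n^{O(1)}$ needs $\Omega(n^2/\log n)$ tests and calls in total. We have not optimized the constants. For $n=1000$, the bound in part 3 already exceeds $10^{132}$.

## 3 QCQP with many degenerate global solutions

The construction is guided by the function $(s^2-u)^2+u'$ with $0<|u'|\ll u^2$. It takes a negative value exactly when $u>0$ and $u'<0$. We shall place $m$ independent copies of it inside one CDT problem.

Choose exponents $\omega_1,\dots,\omega_m\in[4,4.1]$ and $\omega_{m+1},\dots,\omega_{2m}\in[9,9.1]$, all linearly independent over $\mathbb Q$. For $\sigma\in\{\pm1\}^{2m}$ put

$$u(\sigma,\tau)=(\sigma_1\tau^{\omega_1},\dots,\sigma_{2m}\tau^{\omega_{2m}}).$$

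Call $\sigma$ *admissible* if $(\sigma_j,\sigma_{m+j})\ne(+1,-1)$ for all $j=1,\dots,m$.

**Proposition 1** *There are a real analytic map $u\mapsto p(u)\in\mathcal P$, defined near $0\in\mathbb R^{2m}$, and an affine function $L$ on $\mathbb R^n$ with the following property. For every $\sigma$ and all sufficiently small $\tau>0$, every global solution $x$ for the data $p(u(\sigma,\tau))$ satisfies $L(x)<0$ if $\sigma$ is admissible, and $L(x)>0$ otherwise.*

The proof takes the rest of this section.

### 3.1 Preparations

We first obtain $\nu(\nu+1)$ independent functions from a secular equation with only $r:=2\nu+1$ terms. Let $\theta_j=0$ for $j\le\nu$ and $\theta_j=1$ for $\nu<j\le r$.

**Lemma 3** *There are constants $c,\alpha_1,\dots,\alpha_r>0$ and an analytic function $\xi(t)$ near $0$, with $\xi(0)>0$, such that the functions $\ell_j(t)=\xi(t)+\alpha_j+\theta_jt$ satisfy*

$$\sum_{j=1}^r\frac{c^2}{\ell_j(t)}=1,\tag{4}$$

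*and the span of the products $1/(\ell_i\ell_j)$, $i\le\nu<j$, contains functions*

$$\psi_l(t)=t^l+O(t^{\nu(\nu+1)}),\qquad 0\le l<\nu(\nu+1).$$

*Proof* Start with $\alpha_j=j$ and $\xi(0)=1$, and choose $c$ so that (4) holds at $t=0$. The implicit function theorem defines $\xi$. With $\zeta=\xi+t$, equation (4) reads

$$R_1(\xi)+R_2(\zeta)=c^{-2},$$

where $R_1$ and $R_2$ are rational functions of degrees $\nu$ and $\nu+1$. If either $\xi$ or $\zeta$ were constant, both would be, contrary to $\zeta-\xi=t$.

The fields $\mathbb R(\xi)$ and $\mathbb R(\zeta)$ thus have degrees $\nu$ and $\nu+1$ over $\mathbb R(R_1(\xi))$. These degrees are coprime, so the compositum has degree $\nu(\nu+1)$. Hence the monomials $\xi^i\zeta^j$, with $0\le i<\nu$ and $0\le j\le\nu$, are linearly independent. After multiplication by $\prod_j\ell_j$, the products in the statement span the same space as these monomials. They too are independent.

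Their Wronskian is therefore nonzero at some $t_*$ arbitrarily close to $0$. Move the origin to $t_*$, replacing $\alpha_j$ by $j+\theta_jt_*$. The nonzero Wronskian gives the functions $\psi_l$. □

### 3.2 A curve of minimizers

Let $\kappa$ be a large constant, and define $K(t)=\operatorname{diag}(k_1(t),\dots,k_r(t))$ by

$$k_j(t)=\sqrt{\alpha_j-\frac{\theta_j^2}{4\kappa}}+\mathrm i\left(\sqrt\kappa\,t+\frac{\theta_j}{2\sqrt\kappa}\right).$$

Then $|k_j(t)|^2=\alpha_j+\theta_jt+\kappa t^2$, and $\operatorname{Re}k_j$ is a positive constant.

Identify $\mathbb C^r\times\mathbb C^r$ with $\mathbb R^{4r}$, using the real inner product. For $w=(w',w'')$ put

$$S(t)w=\big(K(t)^*w'',\,-K(t)w'\big),\qquad h=\big((c,\dots,c),\,0\big).$$

The real matrix $S(t)=S_0+tS_1$ is skew-symmetric and nonsingular for every real $t$, and $S_1$ is nonsingular. On the sphere $|w|=1$, skew-symmetry gives

$$F(t,w):=|S(t)w+h|^2-(h\cdot w)^2=|S(t)w+h-(h\cdot w)w|^2\ge0.\tag{5}$$

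**Lemma 4** *For large $\kappa$, every zero of $F$ with $|w|=1$ has $|t|\le C_0\kappa^{-1/2}$, where $C_0$ is independent of $\kappa$. The zeros are the points $(t,w^\pm(t))$ with $\kappa t^2\le\xi(t)$, where*

$$w_j'=\frac{c\mu}{\ell_j(t)},\qquad w_j''=-\frac{c\,k_j(t)}{\ell_j(t)},\qquad \mu=\pm\sqrt{\xi(t)-\kappa t^2}.\tag{6}$$

*If $\mu\ne0$, the Hessian of $F(t,\cdot)$ on the sphere is positive definite at $w^\pm(t)$.*

*Proof* By (5), $F=0$ exactly when $S(t)w+h=\mu w$ for some real $\mu$. The unique solution $w$ for a given $\mu$ is (6), with $\mu^2+|k_j|^2$ in place of $\ell_j$. It is a unit vector exactly when

$$\sum_j\frac{c^2}{\mu^2+\kappa t^2+\alpha_j+\theta_jt}=1.$$

Some denominator is then at most $rc^2$, which gives the bound on $t$. Comparison with (4) and monotonicity give $\mu^2+\kappa t^2=\xi(t)$.

The derivative of the vector on the right of (5), in a direction $y\perp w$, is $(S(t)-\mu I)y-(h\cdot y)w$. Its inner product with $y$ is $-\mu|y|^2$. The derivative is thus injective when $\mu\ne0$, which proves the last claim. □

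For a quadratic form

$$q(w)=\sum_{i\le\nu<j}E_{ij}\operatorname{Re}w_i''\operatorname{Re}w_j'',$$

write $\hat q(t)=q(w^\pm(t))$. By (6), $\hat q$ can be any combination of the products $1/(\ell_i\ell_j)$ in Lemma 3.

**Lemma 5** *For sufficiently large $\kappa$, there are points $t_0<\dots<t_m$ with $\kappa t_j^2<\xi(t_j)$, a space $\mathcal Q$ of such forms, and $q_*\in\mathcal Q$ with the following properties.*

1. *The map sending $q\in\mathcal Q$ to the Taylor polynomials of degree four of $\hat q$ at $t_0,\dots,t_m$ is bijective.*
2. *$\hat q_*(t_j+s)=\gamma_js^4+O(|s|^5)$ with $\gamma_j>0$.*
3. *$q_*(w)>0$ at every zero $(t,w)$ of $F$ with $t\notin\{t_0,\dots,t_m\}$.*

*Proof* Choose $\mathcal Q$ so that $q\mapsto\hat q$ maps it bijectively onto the span of the $\psi_l$ with $l<5(m+1)$. Fix $0<s_0<\dots<s_m<\sqrt{\xi(0)}$, and put $t_j=s_j/\sqrt\kappa$.

As $\kappa\to\infty$, the functions $\kappa^{l/2}\psi_l(s/\sqrt\kappa)$ converge to $s^l$, with all derivatives, uniformly on bounded intervals. Part 1 follows from Hermite interpolation.

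Let $\hat q_*(s/\sqrt\kappa)$ have the same Taylor polynomials of degree four at the $s_j$ as $\Pi(s)=\prod_j(s-s_j)^4$. It converges to $\Pi$ with all derivatives. By Taylor's theorem its ratio to $\Pi$ tends to $1$ uniformly on $|s|\le C_0$. This gives parts 2 and 3. □

We fix such a $\kappa$.

### 3.3 Reduction to one variable

The function $F$ is quadratic in $(w,tw)$. We introduce a vector $v$ and force it to be close to $tw$ using only two constraints. The variables are $(w,v,t)\in\mathbb R^{8r+1}$, and $8r+1=16\nu+9\le n$.

For small $\delta>0$, put $\varepsilon=\delta^2$ and consider minimizing

$$H=|v|^2-t^2+\varepsilon\big(|S_0w+S_1v+h|^2-(h\cdot w)^2\big)+\varepsilon\delta\,q(w)\tag{7}$$

over the compact set $X_\delta$ defined by

$$G_1:=|w|^2+\varepsilon^2(|v|^2+t^2)-1=0,\qquad G_2:=w\cdot v-t=0.\tag{8}$$

Where $v$ and $t$ are bounded, we use coordinates $(t,\hat w,e)$ on $X_\delta$:

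$$w=\rho\hat w,\qquad v=(t/\rho)\hat w+e,\qquad |\hat w|=1,\quad e\perp\hat w.$$

The equation $G_1=0$ determines $\rho=1+O(\varepsilon^2)$ analytically. In these coordinates

$$H=|e|^2+\varepsilon\big(F(t,\hat w)+\delta q(\hat w)\big)+O(\varepsilon|e|+\varepsilon^2).\tag{9}$$

**Lemma 6** *The following hold.*

1. *Let $\delta\to0$ and $q\to q_*$. Any corresponding sequence of points of $X_\delta$ with $H\le0$ is bounded, and its limit points have coordinates $(t_j,w^\pm(t_j),0)$.*
2. *Each of these points has a fixed product neighborhood in which the minimum of $H$ over $(\hat w,e)$, for small $\delta$ and $q$ near $q_*$, is uniquely attained and equals $\delta^3\Phi_j(t,q,\delta)$. The function $\Phi_j$ is the same for both signs and is analytic near $(t_j,q_*,0)$, with $\Phi_j(t,q,0)=\hat q(t)$.*

*Proof* 1. On $X_\delta$ we have $|w|\le1$, and hence $|t|\le|v|$. If $H\le0$, then (7) bounds $|S_0w+S_1v+h|$. Since $S_1$ is nonsingular, $v$ and $t$ are bounded. Now (9) gives

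$$\tfrac12|e|^2+\varepsilon\big(F(t,\hat w)+\delta q(\hat w)\big)\le O(\varepsilon^2).$$

As $F\ge0$, we obtain $e\to0$, $F(t,\hat w)\to0$ and $q(\hat w)\le O(\delta)$. Lemmas 4 and 5 identify the limit points.

2. Treat $\delta$ and $\varepsilon$ as independent parameters. At $\varepsilon=0$ we have $H=|e|^2$. By the implicit function theorem and (9), the minimum over $e$ is analytic and equals

$$\varepsilon\big(F(t,\hat w)+\delta q(\hat w)+O(\varepsilon)\big).$$

Divide by $\varepsilon$ and minimize over $\hat w$ near $w^\pm(t_j)$. The Hessian is positive definite by Lemma 4. The minimum is therefore analytic and equals $\delta\hat q(t)+O(\delta^2+|\varepsilon|)$. Setting $\varepsilon=\delta^2$ and dividing by $\delta$ gives $\Phi_j$.

Finally, changing the signs of $w'$ and of the corresponding half of $v$ preserves (7) and (8). It exchanges $w^+$ and $w^-$, so both give the same $\Phi_j$. □

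### 3.4 Obtaining the CDT instances

*Proof (of Proposition 1)* By Lemma 5(1) and the implicit function theorem, there is an analytic map $q(u,\delta)\in\mathcal Q$, with $q(0,0)=q_*$, for which

$$
\begin{aligned}
\Phi_0(t_0+s)&=\gamma_0s^4+O(|s|^5),\\
\Phi_j(t_j+s)&=\gamma_j\big((s^2-u_j)^2+u_{m+j}\big)+O(|s|^5),\qquad 1\le j\le m.
\end{aligned}\tag{10}
$$

The remainders are uniform for small $(u,\delta)$. Restrict the neighborhoods in Lemma 6 to disjoint intervals $|t-t_j|\le\eta$ on which the remainders are at most $\gamma_js^4/10$ in absolute value.

By Lemma 6(1), we can now fix $\delta>0$ so small that, for $u=0$, we have $H>0$ outside the interiors of these neighborhoods. By compactness, this remains true for small $u$.

Take $u=u(\sigma,\tau)$. The choice of exponents gives

$$|u_j|^{5/2}\ll|u_{m+j}|\ll u_j^2\qquad(\tau\to0).$$

The function $\Phi_0$ is nonnegative and vanishes only at $t_0$. For $j\ge1$ there are two cases.

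- If $u_j<0$ or $s^2\ge2|u_j|$, then $(s^2-u_j)^2\ge(s^4+u_j^2)/5$. Hence $\Phi_j(t_j+s)>0$.
- If $u_j>0$ and $s^2<2u_j$, the remainder in (10) is $o(|u_{m+j}|)$. Hence $\Phi_j$ is positive there when $u_{m+j}>0$, and is negative at $s=\sqrt{u_j}$ when $u_{m+j}<0$.

For admissible $\sigma$, every minimizer of $H$ on $X_\delta$ therefore has $t=t_0$. Otherwise the minimum is negative, and every minimizer has $|t-t_j|\le\eta$ for some $j\ge1$. We take $L=t-(t_0+t_1)/2$.

It remains to pass to the form (1). The gradients of $G_1$ and $G_2$ are nonzero and independent on $X_\delta$. Indeed, suppose $(v,w,-1)=\gamma(w,\varepsilon^2v,\varepsilon^2t)$. The last component gives $\gamma t<0$, whereas $t=w\cdot v$ gives $\gamma t=\gamma^2|w|^2\ge0$.

Choose $C_1>0$ so that $G_3=G_2+C_1G_1$ is strictly convex. Both $G_1$ and $G_3$ are negative at the origin. Independence of the gradients and compactness give

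$$\operatorname{dist}(x,X_\delta)\le C_2\big(|G_1(x)|+|G_3(x)|\big)\qquad\text{whenever }G_1(x),G_3(x)\le0.$$

The function $H$ is Lipschitz on this set, uniformly for small $u$. For a sufficiently large constant $C_3$, the problem

$$\text{minimize }\ H-C_3(G_1+G_3)\quad\text{subject to }\ G_1\le0,\quad G_3\le0$$

therefore has exactly the minimizers of $H$ on $X_\delta$.

Rescale $v$ and $t$ so that the first constraint is the unit ball, and drop the constant in the objective. If $n>16\nu+9$, add the sum of squares of the remaining variables to the objective and to both constraints. These variables vanish at every minimizer. This defines $p(u)$. □

At $u=0$, the resulting CDT problem has exactly $2(m+1)=\Theta(n^2)$ global solutions.

## 4 Lower bounds

We now prove Theorem 1(1). The lower bounds in parts 2–4 then follow from Lemmas 1 and 2.

### 4.1 Infinitesimal instances

Let $\Gamma\subset\mathbb R$ be the rational span of the $\omega_l$. Let $\mathcal R$ be the Hahn field of formal series $\sum_{\gamma\in\Gamma}c_\gamma\tau^\gamma$ with real coefficients and well-ordered support, ordered by the sign of the first nonzero coefficient. Since $\Gamma$ is divisible, $\mathcal R$ is real closed. Put $\mathcal C=\mathcal R[\mathrm i]$. By the Tarski–Seidenberg principle, every first-order statement with real constants that holds over $\mathbb R$ also holds over $\mathcal R$.

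For $s\in\mathbb Z^{2m}$ and $\gamma=\sum_l\gamma^{(l)}\omega_l$, write $\langle s,\gamma\rangle=\sum_ls_l\gamma^{(l)}$. The map

$$\varphi_s\Big(\sum_\gamma c_\gamma\tau^\gamma\Big)=\sum_\gamma c_\gamma e^{\mathrm i\pi\langle s,\gamma\rangle}\tau^\gamma$$

is an automorphism of $\mathcal C$ fixing $\mathbb C$. It multiplies $\tau^{\omega_l}$ by $(-1)^{s_l}$. We call $s$ admissible if the sign vector $((-1)^{s_l})_l$ is admissible.

**Lemma 7** *For $Y\in\mathcal C$, each of the sets*

$$\{s:\varphi_sY\in\mathcal R\},\qquad \{s:\varphi_sY\in\mathcal R_{>0}\},\qquad \{s:\varphi_sY\in\mathcal R_{\ge0}\}$$

*is closed under $(s,s',s'')\mapsto s-s'+s''$.*

*Proof* The case $Y=0$ is trivial. Suppose a nonzero coefficient of $Y$ becomes $y,y',y''$ under $\varphi_s,\varphi_{s'},\varphi_{s''}$. Under $\varphi_{s-s'+s''}$ it becomes $yy''/y'$. This number is real if the three numbers are real, and positive if they are positive. Apply the first observation to all coefficients and the second to the leading one. □

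### 4.2 Counting the cases

*Proof (of Theorem 1(1))* Take a description $(\Sigma_i,d_i)$ that is valid where the nonzero polynomial $\Delta(p)$ does not vanish. Its three properties are first-order statements, so they hold over $\mathcal R$, with complex solutions taken in $\mathcal C$.

Let $U_-$ and $U_+$ be the sets of data for which all global solutions satisfy $L<0$ and $L>0$, respectively. These sets are semialgebraic. They are also open: by Slater's condition the compact convex feasible region varies continuously, so the set of minimizers is upper semicontinuous.

Substitute $u_l=\tau^{\omega_l}$ in the Taylor series of $p(u)$, obtaining $\bar p\in\mathcal R^d$. The sign of a polynomial at $\varphi_s\bar p$ is its sign on the corresponding real curve for small $\tau>0$. Proposition 1 therefore gives

$$\varphi_s\bar p\in U_-(\mathcal R)\ \text{ if $s$ is admissible},\qquad \varphi_s\bar p\in U_+(\mathcal R)\ \text{ otherwise}.\tag{11}$$

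We next make these instances generic. There are only finitely many points $\varphi_s\bar p$. By openness, for a large integer $k$ and every $y\in\mathbb R^d$, property (11) survives the replacement of $\bar p$ by $\bar p+\tau^{2k\omega_1}y$. Here the added term is fixed by every $\varphi_s$. A nonzero polynomial over $\mathcal R$ cannot vanish on all of $\mathbb R^d$, so we can choose $y$ such that $\Delta(\bar p)\ne0$ after the replacement. Then

$$\Delta(\varphi_s\bar p)=\varphi_s\Delta(\bar p)\ne0\qquad\text{for every }s.$$

Consider the pairs $(i,Z)$ in which $Z=(x,z)$ is a solution over $\mathcal C$ of the equations of $\Sigma_i$ at $\bar p$. There are at most $\sum_id_i$ such pairs. Define

$$T(i,Z)=\{s:\ \varphi_sZ\text{ is real, satisfies }\Sigma_i\text{ at }\varphi_s\bar p,\text{ and }L(\varphi_sx)<0\}.$$

By (11) and Definition 1(3), every element of $T(i,Z)$ is admissible. Conversely, let $s$ be admissible. Some $\Sigma_i$ has a real solution $Z_s$ at $\varphi_s\bar p$, and this solution has $L<0$. Hence $s\in T(i,\varphi_{-s}Z_s)$. The sets $T(i,Z)$ thus cover exactly the admissible vectors.

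Apply Lemma 7 to the coordinates of $Z$, to $-L(x)$, and to the values at $(\bar p,Z)$ of the polynomials defining the inequalities of $\Sigma_i$. It shows that $T(i,Z)$ is closed under $s-s'+s''$. Its reduction modulo $2$ is therefore empty or an affine subspace of $\mathbb F_2^{2m}$.

Project this subspace onto the coordinates $(j,m+j)$. The image is an affine subspace of $\mathbb F_2^2$ that misses a point, so it has at most two elements. The whole subspace consequently has at most $2^m$ elements. There are $3^m$ admissible sign vectors, and hence

$$3^m\le2^m\sum_id_i.\qquad\square$$

## 5 Formulations attaining the bounds

### 5.1 Preparations

Call the $x$-part of a complex solution of (2) a *candidate*. For generic $p$ there are at most $D$ candidates, and locally they are analytic functions of $p$.

Equivalently, the candidates form a finite set $\mathcal X$ of vectors over the algebraic closure of $\mathbb R(p)$, permuted by the Galois group. Any Galois-invariant expression in them belongs to $\mathbb R(p)$. Only finitely many algebraic functions occur below. For generic $p$ all of them are defined, and those that are not identically zero are nonzero.

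**Lemma 8** *For generic $p$, distinct candidates have distinct values of $f$. Moreover, $\operatorname{Re}f(x)=\operatorname{Re}f(x')$ implies $x'=x$ or $x'=\bar x$.*

*Proof* Along a branch of (2), the derivatives of $f(x)$ with respect to $a$ and $A$ are $2x$ and $xx^\top$. Two branches with equal values on an open set therefore coincide.

If their values have equal real parts on an open set, then

$$\operatorname{Re}x=\operatorname{Re}x',\qquad \operatorname{Re}(xx^\top)=\operatorname{Re}(x'x'^\top).$$

These imply $\operatorname{Im}x'=\pm\operatorname{Im}x$. The exceptional set is thus semialgebraic with empty interior, and lies in a hypersurface. □

Fix a real linear function $\phi$ that separates the candidates for generic $p$. For $J\subseteq\mathcal X$ and a real polynomial $g$, define

$$W_J(g)=\Big(\sum_{x\in J}g(x)\phi(x)^{i+j}\Big)_{0\le i,j<|J|}.$$

If $J$ is closed under complex conjugation, Hermite's theorem [5, Ch. 4] states that this real symmetric matrix has signature

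$$\sum_{x\in J\cap\mathbb R^n}\operatorname{sign}g(x).$$

By Descartes' rule, the signs of the $|J|$ nonleading coefficients of its characteristic polynomial determine the signature.

The indicator of $g\le0$ is $1-(\operatorname{sign}g+\operatorname{sign}g^2)/2$. The number of real feasible points of $J$ is therefore determined by the signs of the $9|J|$ coefficients belonging to

$$W_J(g_1^ig_2^j),\qquad 0\le i,j\le2.\tag{12}$$

*Proof (of the upper bound in Theorem 1(2))* A feasible KKT point $y$ is globally optimal exactly when no real feasible candidate has a smaller objective value. As above, this is determined by the signatures of the eighteen matrices

$$W_{\mathcal X}\big(g_1^ig_2^j(f(y)-f)^l\big),\qquad 0\le i,j\le2,\quad l=1,2.$$

Their entries are rational in $p$ and polynomial in $y$. After clearing denominators by squares, optimality is determined by the signs of at most $18D$ polynomials. Take one case for each accepting sign vector, and add (2) and feasibility to it. □

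### 5.2 Selecting the global solution

Algorithm 5.1 finds the global solution by a sequence of maximizations. It is a device for constructing the pencil. For $I\subseteq\mathcal X$, write $f_I=\sum_{x\in I}f(x)$.

---

**Algorithm 5.1** Selects the global solution among the candidates

Start with $Y=\mathcal X$. While $|Y|>1$, do the following.

1. Put $k=\lfloor|Y|/2\rfloor$. Consider the unordered pairs $\{I,I'\}$ of $k$-element subsets of $Y$, allowing $I=I'$, with $|I\cup I'|\le\min(k+1,|Y|-1)$. Choose the pair that maximizes lexicographically the real parts of the two scores
$$-f_I-f_{I'},\qquad f_If_{I'}.$$
Put $J=I\cup I'$.
2. For each coefficient $e$ from (12), take $\sigma_e=0$ if $e$ vanishes identically, and $\sigma_e\in\{\pm1\}$ otherwise. Choose these signs to maximize the real part of the score $\sum_e\sigma_ee$.
3. If the count of real feasible points computed from these signs is positive, replace $Y$ by $J$. Otherwise replace $Y$ by $Y\setminus J$.

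Return the remaining candidate.

---

**Lemma 9** *For generic $p$, every choice in Algorithm 5.1 is unique, its scores are real, and the output is the global solution.*

*Proof* By Lemma 8 the global solution $x_*$ is unique. We show inductively that $Y$ is closed under conjugation and contains $x_*$.

The first score forces each of $I,I'$ to consist of $k$ candidates with the smallest values of $\operatorname{Re}f$. By Lemma 8 there are two possibilities. In the first, this set is unique, and hence closed under conjugation. In the second, there are exactly two such sets $I$ and $\bar I$, which split one conjugate pair. This requires $|Y|\ge3$, since $Y$ contains the real point $x_*$, so the pair $\{I,\bar I\}$ is allowed. Moreover $f_I$ is nonreal, and $|f_I|^2>\operatorname{Re}(f_I^2)$. The second score therefore selects $\{I,\bar I\}$.

In both cases the scores are real, and $J$ is closed under conjugation and is an initial segment of $Y$ ordered by $\operatorname{Re}f$. Step 2 uniquely selects the true signs. Finally, $J$ contains a real feasible point if and only if it contains $x_*$. □

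### 5.3 Merging the choices into one eigenvalue problem

*Proof (of the upper bounds in Theorem 1(3) and (4))* A *transcript* is any complete sequence of allowed choices in Algorithm 5.1, whether maximizing or not. A round has at most $4^{|Y|}2^{9|Y|}$ choices. It leaves at most

$$\min(|Y|-1,\ |Y|/2+1)\le\tfrac34|Y|$$

candidates. Hence there are at most $2^{44D}$ transcripts.

Each transcript $T$ has an output $x(T)$ and a sequence of scores $V_1(T),V_2(T),\dots$, which we pad with zeros to a common length. The Galois group permutes the transcripts, compatibly with their scores and outputs. By Lemma 9, the actual run $T_*$ is the unique lexicographic maximizer of $(\operatorname{Re}V_l(T))_l$.

Let $\chi(p)$ be the smallest nonzero difference $|\operatorname{Re}V_l(T)-\operatorname{Re}V_l(T')|$, divided by $1+\max_{l,T}|V_l(T)|$. This is a positive semialgebraic function. For generic $p$, its reciprocal therefore satisfies a monic polynomial equation with coefficients $c_i\in\mathbb R(p)$. Cauchy's root bound gives $1/\chi\le2+\sum_ic_i^2$. Thus

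$$\eta(p)=\frac1{8\,(2+\sum_ic_i(p)^2)}$$

is rational and satisfies $0<\eta\le\min(1,\chi)/8$.

Put $V(T)=\sum_l\eta^lV_l(T)$. For $T\ne T_*$, the first nonzero term of $\operatorname{Re}(V(T_*)-V(T))$ is positive and exceeds the sum of the absolute values of all later terms. Consequently $\lambda_*=V(T_*)$ is real, simple and strictly rightmost among the roots of

$$P(\lambda)=\prod_T\big(\lambda-V(T)\big).$$

Define also

$$Q(\lambda)=\sum_Tx(T)\prod_{T'\ne T}\big(\lambda-V(T')\big).$$

By Galois invariance, $P$ and $Q$ have coefficients in $\mathbb R(p)$, and

$$x_*=\frac{Q(\lambda_*)}{P'(\lambda_*)}.$$

The companion pencil of $P$ is therefore an eigenvalue formulation of size at most $2^{44D}$. Using it as a single call gives an algorithm of cost at most $44D$. □

This completes the proof of Theorem 1.

## 6 Conclusion and discussion

For generic data, a second ellipsoid raises the number of KKT points only from $O(n)$ to $O(n^2)$. It raises the number of cases in an exact optimality condition from one to $2^{\Theta(n^2)}$, and the cost of an eigenvalue algorithm from $O(\log n)$ to $\Theta(n^2)$. Within the model of Sect. 2.3, no choice of pencils of polynomial size extends the method of [2] to two constraints with a bounded number of tests and eigenpairs.

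The adaptive lower bound is nearly attained by enumeration. One can find all roots of $\prod_{x\in\mathcal X}(\lambda-f(x))$ by successive deflation and test the corresponding points. This uses $O(n^2)$ tests and $O(n^2)$ calls of size $O(n^2)$. Among algorithms with matrices of polynomial size, examining the whole spectrum, in the spirit of [15], is thus optimal up to a logarithmic factor in the total number of tests and calls.

The finiteness requirement in Definition 1 matters. Our theorem does not cover certificates whose auxiliary variables range over a continuum, such as Gram matrices in sum-of-squares representations.

Two questions suggested by [2] remain. The first is whether every semidefinite program with a fixed number of variables has an eigenvalue formulation of polynomial size. Convex problems have optimality conditions with one case, so a negative answer would need a different obstruction. The second is whether a family like that of Proposition 1 exists for minimizing $\operatorname{trace}(X^\top AX+C^\top X)$ subject to $X^\top X=I_2$. If it does, the argument of Sect. 4 applies to that problem as well.
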